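# Minimax Rates for Learning Diagonal Linear Operators under Noncommuting Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adjoint operator with known eigenspaces is learned from $N$ noisy evaluations on Gaussian inputs whose covariance shares those eigenspaces. De Hoop, Kovachki, Nelsen, and Stuart obtained rates for this problem when the noise covariance commutes with the operator. We ask how far their rates can be improved when the noise is Gaussian with a known covariance that does not commute. Over hyperrectangles of eigenvalues, we prove a minimax lower bound and an upper bound for the posterior mean in terms of deterministic leverage scores. For power-law spectra and noise covariance bounded below by $e^{-o(N)}\mathrm{Id}$, the bounds match up to universal factors in risk and sample size and an exponentially small remainder. For Fourier multipliers with power-law spectra and a fixed, spatially uncorrelated noise, we find a gap. Let $r>0$ be the regularity of the outputs. If the total noise precision is finite and nonzero, the in-distribution white noise rate $N^{-2r/(2r+1)}$ cannot be improved. If it is infinite, the error is $O(N^{-2r})$, and every exponent in $[2r,\infty)$ is the exact minimax exponent of some bounded, injective noise covariance. We also obtain sharp rates for fractal observation sets, grids with small noise, and Brownian noise.

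**Key words.** operator learning, minimax lower bounds, Gaussian priors, correlated noise, leverage scores

**AMS subject classifications.** 62G20, 62C20, 62C10, 60B20

## 1. Introduction

Convergence rates for operator learning indicate how many simulations or experiments a surrogate model requires. A basic result of this kind is due to de Hoop, Kovachki, Nelsen, and Stuart [9]. They estimate a self-adjoint, possibly unbounded operator $L$ on a Hilbert space $H$, with known eigenbasis, from

$$y_n=Lx_n+\eta_n,\qquad n=1,\dots,N. \tag{1.1}$$

Suppose that the eigenvalues of the input covariance decay like $j^{-2\alpha_1}$ and that those of $L$ are $O(j^{-\beta-1/2})$. Put $r=\alpha_1+\beta>0$. With a matched Gaussian prior, their in-distribution squared error decays with exponent $2r/(2r+1)$.

The model in [9] initially allows any bounded positive definite noise covariance $\mathcal C_2$. The theorems require that $\mathcal C_2$ commute with $L$, and then take it to be white [9, Assumptions 2.7 and 2.8]. This splits (1.1) into scalar problems. For translation-invariant $L$, however, it excludes noise whose intensity varies in space. We address the following question:

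*How far can the rates be improved when the noise does not commute with the target?*

Consider the class containing $-\Delta$ on the circle, with the input smoothness used in [9, Sec. 5], so that $r=2$. Multiply white noise by $\operatorname{dist}(t,0)^\kappa$. Every eigenspace still receives the same noise variance per dimension, and the estimator of [9] keeps its rate $N^{-4/5}$. We show that this rate is optimal for $0\le\kappa<1/2$. For $1/2\le\kappa\le5/2$ the optimal rate is $N^{-4}$, and for larger $\kappa$ it is $N^{-8\kappa/5}$.

Later work on linear operators has enlarged the class of targets [4, 5, 15, 16]. The minimax theorem of Chen and Sanz-Alonso [5, Thm. 2.1 and Remark 2.4] allows nondiagonal noise, provided that it is comparable on both sides to a diagonal Sobolev weight. Subedi and Tewari [19] study Fourier multipliers in an agnostic setting, with both inputs and outputs on a grid. These results do not determine what a given noncommuting noise permits.

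That correlated errors can help is the point of Zellner's seemingly unrelated regressions [21]. For general random linear observations and ellipsoidal constraints, Pathak, Wainwright, and Xiao [17] express the minimax risk through the expected inverse of a regularized random information matrix. The main task here is to evaluate such an inverse, uniformly in the noise covariance. With only one scalar measurement per output, the problem reduces to functional linear regression [8, 14] or, without noise, to recovery from Gaussian information [13]. The effective ranks of [3] belong to that scalar setting. Our bounds cover the scalar case, the commuting case, and the cases between them.

### 1.1. Our Contributions

Throughout, the inputs are Gaussian and observed exactly, their covariance commutes with the target, and the noise is Gaussian with known covariance. The risk is taken over a hyperrectangle of eigenvalues.

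(i) We prove an upper bound for the posterior mean and a lower bound for all estimators, with universal constants (Theorems 3.1 and 3.2). They allow singular noise and partial observation. They match under a weak lower bound on the noise (Corollary 3.3).

(ii) For Fourier multipliers with power-law spectra and spatially uncorrelated noise, we reduce both bounds to one box-counting function (Theorem 3.4). This yields a gap in the possible rates (Corollary 3.5). Test measures may differ from the training measure within the nonparametric regime of [9].

(iii) We compute sharp rates for noise vanishing on a regular set, exact observations on such a set, grids with small noise, and Brownian noise (Propositions 5.1 to 5.3).

Section 2 sets up the problem and Section 3 states the theory, which Section 4 interprets. Section 5 contains the examples and Section 6 concludes. The main proofs are in Appendix A, and two random matrix lemmas are in Appendix B.

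## 2. Problem Formulation

### 2.1. Preliminaries

We write $\lesssim$ and $\asymp$ for one- and two-sided bounds up to constants, and $\vee$ for the maximum. Infinite symmetric matrices are ordered by $\preceq$ as quadratic forms on finitely supported sequences.

For $S\succeq0$ and $a\in\mathbb R^{\mathbb N}$, let $\|a\|_S^2$ be the least $t\ge0$ such that $aa^\top\preceq tS$, or $\infty$ if there is none. This is the squared norm of the Hilbert space with reproducing kernel $S$ [1]. It is the increasing limit of the same quantity for the first $m$ coordinates. If $S$ is the Gram matrix of vectors $\psi_i$ in a Hilbert space, then

$$\|a\|_S=\inf\{\|f\|:\langle f,\psi_i\rangle=a_i\text{ for all }i\}. \tag{2.1}$$

### 2.2. Bayesian Inversion

Let $H=\bigoplus_{j\ge1}H_j$ be a known orthogonal decomposition into spaces of dimension one or two. Let $\varphi_j,\varphi_j'$ be an orthonormal basis of $H_j$, with the convention $\varphi_j'=0$ in dimension one. The target acts on $H_j$ as multiplication by $\ell_j$. Dimension one is the case of [9], and dimension two accommodates real Fourier multipliers.

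**Assumption 2.1.** *The target belongs to $\mathscr L=\{L:|\ell_j|\le\sigma_j\text{ for all }j\}$, where $\sigma_j>0$. The inputs are*

$$x_n=\sum_jw_j(z_{jn}\varphi_j+z'_{jn}\varphi_j'),$$

*where $w_j>0$, $\sum_jw_j^2<\infty$, and all $z_{jn},z'_{jn}$ are independent standard Gaussians. Each output is recorded through countably many linear measurements, whose values on $\varphi_j,\varphi_j'$ form known vectors $a_j,a_j'\in\mathbb R^{\mathbb N}$. With $\theta_j=w_j\ell_j$, the data are the $x_n$ and*

$$y_n=\sum_j\theta_j(z_{jn}a_j+z'_{jn}a_j')+\eta_n. \tag{2.2}$$

*The $\eta_n$ are i.i.d. centered Gaussian sequences, independent of the inputs, with known covariance matrix $\Gamma\succeq0$. Setting*

$$b_j=w_j^2\sigma_j^2,\qquad R_j=a_ja_j^\top+a_j'a_j'^\top,$$

*we require that $\sum_jb_jR_j$ have finite diagonal entries.*

We recover (1.1) by measuring every basis coefficient. Then $\Gamma$ is the matrix of $\mathcal C_2$, and we speak of *full observation*.

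Let $\Pi_j$ project onto $H_j$. For a test measure $\nu'$, put $\vartheta_j^2=\mathbb E^{x\sim\nu'}\|\Pi_jx\|^2$, and assume $\sum_j\vartheta_j^2\sigma_j^2<\infty$. The minimax risk in the Bochner norm of [9] is

$$\mathcal M_N=\inf_{\hat L}\sup_{L\in\mathscr L}\mathbb E\|\hat L-L\|^2_{L^2_{\nu'}(H;H)}=\inf_{\hat\ell}\sup_{L\in\mathscr L}\mathbb E\sum_j\vartheta_j^2(\hat\ell_j-\ell_j)^2.$$

The second equality holds because orthogonal projection onto the diagonal operators cannot increase the error.

As in [9], we use the prior with independent $\ell_j\sim\mathcal N(0,\sigma_j^2)$, but now with the likelihood of (2.2). Let $\bar L$ be the posterior mean, and let $\mathcal B_N$ be its risk averaged over the prior.

**Proposition 2.2.** *A version of the posterior mean satisfies*

$$\mathcal M_N\le\sup_{L\in\mathscr L}\mathbb E\|\bar L-L\|^2_{L^2_{\nu'}(H;H)}\le\mathcal B_N.$$

*Proof.* Let $\bar\theta_j^{(m)}$ be the posterior mean given the design $z$ and the first $m$ measurements of each output. It is linear in those measurements. Multiplying each triple $(\theta_k,z_{k\cdot},z'_{k\cdot})$ by a sign $s_k$ preserves the outputs and multiplies $\bar\theta_j^{(m)}$ by $s_j$.

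Let $F$ be either $\bar\theta_j^{(m)}-\theta_j$ or $\bar\theta_j^{(m)}-\bar\theta_j^{(m')}$. Then $F=\sum_kf_k(z)\theta_k+f_0(z)^\top\eta$, and $\mathbb E_\theta F^2$ is invariant under sign changes of $\theta$. Averaging over independent random signs gives

$$\mathbb E_\theta F^2=\sum_k\theta_k^2\,\mathbb Ef_k^2+\mathbb E(f_0^\top\eta)^2.$$

Since $\theta_k^2\le b_k$ on $\mathscr L$, this is at most the second moment of $F$ under the prior. By martingale convergence, some subsequence of $\bar\theta_j^{(m)}$ has summable $L^2$ increments under the prior, and hence under every $L\in\mathscr L$. Its limit is the required version. ∎

### 2.3. Theorem Setting

**Definition 2.3 (Leverage).** *For a sequence $v$ with $0\le v\le b$ coordinatewise, put*

$$S(v)=\Gamma+\sum_kv_kR_k,\qquad I_j(v)=\|a_j\|_{S(v)}^2+\|a_j'\|_{S(v)}^2,\qquad\Phi(v)=\sum_j\frac{\vartheta_j^2}{w_j^2}v_j.$$

*The* leverage *of mode $j$ is $\tau_j(v)=v_jI_j(v)\in[0,2]$, with $0\cdot\infty=0$.*

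One may think of $v_j$ as the remaining uncertainty about $\theta_j$, and of $\Phi(v)$ as the resulting test error. Each $I_j$ is nonincreasing in $v$. For explicit rates we use the following setting.

**Assumption 2.4.** *The space is $H=L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The pairs $\pm k_j\in\mathbb Z^d$ are listed by nondecreasing length. We take $\varphi_1=1$ and, for $j\ge2$,*

$$\varphi_j=\sqrt2\cos(2\pi k_j\cdot t),\qquad\varphi_j'=\sqrt2\sin(2\pi k_j\cdot t).$$

*Moreover, $w_j\asymp j^{-\alpha_1}$, $\vartheta_j\asymp j^{-\alpha_0}$, and $\sigma_j\asymp j^{-\beta-1/2}$, where*

$$\alpha_0,\alpha_1>\tfrac12,\qquad\alpha_0<\alpha_1+\tfrac12,\qquad r_0:=\alpha_0+\beta>0,\qquad r_1:=\alpha_1+\beta>0.$$

These exponents give the first regime of [9, Thm. 3.1] with a matched prior. Compact, bounded, and unbounded targets are all included.

**Definition 2.5 (Precision Measure).** *Let $\mu=\sum_i\mu_i$ be a countable sum of finite Borel measures on $\mathbb T^d$. Observation* with precision $\mu$ *consists of the measurements*

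$$y_n(i,Q)=\int_QLx_n\,d\mu_i+\eta_n(i,Q),\qquad\mathbb E\,\eta_n(i,Q)\eta_n(i',Q')=\delta_{ii'}\,\mu_i(Q\cap Q'),$$

*where $Q$ ranges over all half-open dyadic cubes.*

A sensor at $t$ with noise variance $\gamma^2$ contributes $\gamma^{-2}\delta_t$. An exact sensor contributes infinitely many copies of $\delta_t$.

Suppose next that $\mathcal C_2$ is multiplication by $\gamma(t)^2$, with $\gamma$ bounded and positive almost everywhere. Then (1.1) is observation with precision $\gamma^{-2}dt$. To see this, put $E_i=\{i-1\le\gamma^{-2}<i\}$ and test $y_n$ against the functions $\gamma^{-2}1_{E_i\cap Q}$, whose span is dense in $H$.

## 3. Convergence Theory

Assumption 2.1 holds throughout this section. The constants $c_0\in(0,1)$ and $C_0<\infty$ are universal, so the measurements and the noise may depend on $N$. Proofs are given in Appendix A.

### 3.1. Upper Bounds

**Theorem 3.1.** *Let $0\le v\le b$. Suppose that $\mathcal A=\{j:v_j<b_j\}$ has at most $e^{c_0N}$ elements and that $\tau_j(v)\ge C_0/N$ for all $j\in\mathcal A$. Then*

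$$\mathcal B_N\le\Phi(v)+e^{-c_0N}\Phi(b).$$

### 3.2. Lower Bounds

**Theorem 3.2.** *Let $0\le v\le b$, and suppose that*

$$\tau_j(v)\le\frac{c_0}{N+(\log j)^2/N}\quad\text{for all }j. \tag{3.1}$$

*Then $\mathcal M_N\ge\Phi(v)/(4\pi^2)$.*

For $j\le e^N$, the denominator in (3.1) lies between $N$ and $2N$. The hypotheses of the two theorems are therefore nearly complementary.

**Corollary 3.3 (Matching Bounds).** *For every $\varepsilon>0$ there is a coordinatewise largest sequence $v^\varepsilon$ with $0\le v^\varepsilon\le b$ and $\sup_j\tau_j(v^\varepsilon)\le\varepsilon$. Suppose that*

$$I_j(0)<\infty\ \text{ for all }j,\qquad\sum_{j>e^{c_0N}}b_jR_j\preceq\Gamma. \tag{3.2}$$

*Then, with $\Delta_N=e^{-c_0N}\Phi(b)+\sum_{j>e^{c_0N}}\vartheta_j^2\sigma_j^2$,*

$$\frac{\Phi(v^{c_0/(4N)})}{4\pi^2}-\Delta_N\le\mathcal M_N\le\mathcal B_N\le\Phi(v^{2C_0/N})+\Delta_N.$$

Under the power laws of Assumption 2.4, in any eigenbasis, $\Delta_N$ is exponentially small. With full observation, (3.2) then holds for large $N$ whenever $\mathcal C_2\succeq e^{-o(N)}\mathrm{Id}$. No relation between the eigenvectors of $\mathcal C_2$ and those of $L$ is needed.

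### 3.3. Bounds for Spatially Uncorrelated Noise

Call $J$ *dyadic* if it is a nonnegative integer power of $2^d$. Let $\mathcal Q_J$ be the partition of $\mathbb T^d$ into $J$ congruent dyadic cubes, and define

$$\rho(J)=\frac1J\sum_{Q\in\mathcal Q_J}\min\{1,\,J^{-2r_1}\mu(Q)\}. \tag{3.3}$$

**Theorem 3.4.** *Under Assumption 2.4 there are $c,C>0$ such that the following hold for every precision measure $\mu$, every $N$, and every dyadic $J$.*

*(a) If $N\rho(J)\ge C$ and $J\le e^{cN}$, then $\mathcal B_N\le CJ^{-2r_0}$.*

*(b) If $\big(N+(\log J')^2/N\big)\rho(J')\le c$ for all dyadic $J'\ge J$, then $\mathcal M_N\ge cJ^{-2r_0}$.*

*In particular, if $\mu$ is fixed and $\rho(J)\asymp J^{-\zeta}$ with $\zeta>0$, then $\mathcal M_N\asymp\mathcal B_N\asymp N^{-2r_0/\zeta}$ as $N\to\infty$.*

This theorem does not require (3.2).

**Corollary 3.5 (Gap in the Rates).** *Under Assumption 2.4, fix a precision measure $\mu\ne0$ and let $N\to\infty$.*

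*(a) If $\mu(\mathbb T^d)<\infty$, then $\mathcal M_N\asymp\mathcal B_N\asymp N^{-2r_0/(2r_1+1)}$.*

*(b) If $\mu(\mathbb T^d)=\infty$, then $\mathcal M_N\le\mathcal B_N=O(N^{-2r_0})$.*

The exponent in (a) is that of [9]. For a bounded noise profile $\gamma$ that is positive almost everywhere, their rate can thus be improved if and only if $\int\gamma^{-2}\,dt=\infty$. Any improvement multiplies the exponent by at least $2r_1+1$.

## 4. Discussion

Two special cases explain the sequence $v^\varepsilon$ for $\varepsilon<1$. With one-dimensional eigenspaces and white noise of variance $\gamma^2$,

$$v_j^\varepsilon=\min\{b_j,\ \varepsilon\gamma^2/(1-\varepsilon)\},$$

which reproduces the three regimes of [9, Thm. 3.1] for a matched prior. With one scalar measurement, $a_j=1$, and noise variance $\gamma^2$, we instead have

$$v_j^\varepsilon=\min\{b_j,\lambda\},\qquad\lambda=\varepsilon\Big(\gamma^2+\sum_k\min\{b_k,\lambda\}\Big).$$

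Here the modes that have not been learned act as additional noise, as in [3]. In general they contribute the matrix $S(v)-\Gamma$.

This contribution is essential to the lower bound. Averaging the Fisher information over the design before inverting it would replace $S(v)$ by $\Gamma$. When $\mu$ is infinite, every $I_j(0)$ is infinite, and that argument gives only $\mathcal M_N\ge0$. Nevertheless, the risks in Section 5 are of polynomial order.

The quantity $J\rho(J)$ counts the effective measurements that one output supplies about the first $J$ eigenvalues. Each cube contributes its signal-to-noise ratio, capped at one. Learning stops when $NJ\rho(J)$ is comparable to $J$. For finite $\mu$, the count $J\rho(J)$ decays like $J^{-2r_1}$. For infinite $\mu$, some cube contributes one at every scale. This produces the gap. The gap concerns fixed $\mu$, while Theorem 3.4 also applies to measures that vary with $N$.

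Three ingredients have precedents. The comparison of Gaussian priors with hyperrectangles goes back to [10]. Reducing weights until all leverage scores are small is an idea of Cohen et al. [7]. The moment comparison in Appendix B adapts methods of [2, 12, 18].

## 5. Examples

Assumptions 2.1 and 2.4 hold throughout this section.

### 5.1. Noise Vanishing on a Set

Distances on the torus are taken in the maximum norm. For $0\le\delta<d$, call a nonempty closed set $K$ *$\delta$-regular* if

$$\operatorname{Leb}\{t\in B(t_0,h):\operatorname{dist}(t,K)\le s\}\asymp h^\delta s^{d-\delta}\qquad(t_0\in K,\ 0<s\le h\le1). \tag{5.1}$$

Examples are finite sets, closed smooth submanifolds, and the middle-thirds Cantor set.

**Proposition 5.1.** *Let $K$ be $\delta$-regular, put $D=d-\delta$, and let $\kappa\ge0$. If $\mathcal C_2$ in (1.1) is multiplication by $\operatorname{dist}(t,K)^{2\kappa}$, then, as $N\to\infty$,*

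$$\mathcal M_N\asymp\mathcal B_N\asymp\begin{cases}N^{-2r_0/(2r_1+1)},&2\kappa<D,\\[2pt] N^{-2r_0d/D},&D\le2\kappa\le d(2r_1+1),\\[2pt] N^{-4r_0\kappa/(D(2r_1+1))},&2\kappa>d(2r_1+1).\end{cases}$$

*If instead the outputs are observed exactly on a countable dense subset of $K$ and nowhere else, then $\mathcal M_N\asymp\mathcal B_N\asymp N^{-2r_0d/D}$.*

Taking $K$ to be a point realizes every exponent in $[2r_0,\infty)$ with a bounded, injective noise covariance. Hence the gap in Corollary 3.5 cannot be widened.

### 5.2. Grids and Small Noise

The effect of letting $\gamma\to0$ with $N$ is raised in [9, Sec. 6]. When the outputs are recorded on a grid, the gain stops at an explicit level.

**Proposition 5.2.** *Let $m$ be dyadic. Observe each output on the uniform grid of $m$ points, with independent $\mathcal N(0,\gamma^2)$ errors. There is a constant $C$ such that, uniformly over $m$, $N\ge C\log(2m)$, and $0\le\gamma^2\le Nm$,*

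$$\mathcal M_N\asymp\mathcal B_N\asymp\Big(\frac{\gamma^2}{Nm}\Big)^{2r_0/(2r_1+1)}+(Nm)^{-2r_0}.$$

### 5.3. Brownian Noise

The general theorems also give sharp rates for spatially correlated noise.

**Proposition 5.3.** *Let $d=1$ and $r_0=r_1=r$. Observe $y_n(t)=(Lx_n)(t)+B_n(t)$ at all rational $t\in[0,1)$, where the $B_n$ are independent standard Brownian motions. Then, as $N\to\infty$,*

$$\mathcal M_N\asymp\mathcal B_N\asymp N^{-2\max\{1,r\}}.$$

For comparison, injective noise that commutes with all the $\Pi_j$ always has $\mathcal M_N\gtrsim N^{-1}$. This follows from Theorem 3.2 with $v=(c/N,0,0,\dots)$.

## 6. Conclusion

In the model of [9], the noise variances along the eigenspaces do not determine the optimal rate once the noise ceases to commute with the target. Leverage scores of order $1/N$ determine it under (3.2) and in the singular examples above, and the posterior mean attains it.

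Our proofs use the independence of the input coefficients, whereas [9] also allows correlated coefficients when the noise is white. The case in which neither covariance commutes with $L$ is left open. We also do not know whether the logarithm in (3.1) can be removed for every singular noise.

## Appendix A. Proofs of Main Results

Write $z_j=(z_{jn})_{n\le N}$ and $z'_j=(z'_{jn})_{n\le N}$. Given $u_j,u_j'\in\mathbb R^m$, put

$$\xi_j=u_j\otimes z_j+u_j'\otimes z_j',\qquad P=\sum_j(u_ju_j^\top+u_j'u_j'^\top), \tag{A.1}$$

and let $\Xi$ be the matrix with columns $\xi_j$.

**Proof of Theorem 3.1.** The posterior mean minimizes the Bayes risk, so it suffices to construct one estimator and evaluate it under the prior. For $j\notin\mathcal A$, estimate $\theta_j$ by zero, at cost $b_j=v_j$. Assume that $\mathcal A$ is nonempty and put $\varepsilon=C_0/(2N)$. Since $\tau_j\le2$, we have $\varepsilon\le1$.

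Keep the first $m$ measurements, with $m$ so large that the corresponding quantities $I_j^{(m)}$ satisfy $I_j^{(m)}\ge I_j(v)/2$ on $\mathcal A$. From now on all vectors and matrices are restricted to these coordinates. Let $W$ be the square root of the pseudoinverse of $S(v)$. For $j\in\mathcal A$, set

$$t_j=\varepsilon/I_j^{(m)}\le v_j,\qquad u_j=\sqrt{t_j}\,Wa_j,\qquad u_j'=\sqrt{t_j}\,Wa_j'.$$

Then $|u_j|^2+|u_j'|^2=\varepsilon$ and $P\preceq WS(v)W\preceq I$.

Stacking the vectors $Wy_n$ gives $Y=\Xi\omega+e$, where $\omega_j=\theta_j/\sqrt{t_j}$ for $j\in\mathcal A$. The remainder $e$ collects the noise and the other modes. It is independent of $\Xi$, and

$$\mathbb Eee^\top=W\Big(\Gamma+\sum_{k\notin\mathcal A}b_kR_k\Big)W\otimes I_N\preceq I.$$

Let $G=\Xi^\top\Xi$, so that $\mathbb EG=\varepsilon NI$. Fix a small universal $c_1\le1/2$, and take $C_0=2/c_1$ and $c_0\le c_1$. Then $c_1N=1/\varepsilon\ge1$, so there is an even $q\in[2c_1N,4c_1N]$. It satisfies $q\ge1/\varepsilon+\log|\mathcal A|$. For $c_1$ small enough, Lemma B.2(b) gives

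$$(\mathbb E\|G-\varepsilon NI\|^q)^{1/q}\le\varepsilon N/6.$$

By Markov's inequality, the event $\{G\succeq\varepsilon NI/2\}$ fails with probability at most $3^{-q}\le e^{-c_0N}$.

On this event use $\hat\omega=G^{-1}\Xi^\top Y$. Given $\Xi$, its error has second moment matrix at most $G^{-1}$. Off the event use zero. The event is independent of $\theta$, so

$$\mathbb E(\hat\theta_j-\theta_j)^2\le\frac{2t_j}{\varepsilon N}+e^{-c_0N}b_j\le v_j+e^{-c_0N}b_j.$$

Multiply by $\vartheta_j^2/w_j^2$ and sum. ∎

**Proof of Theorem 3.2.** Let $\theta_k=\sqrt{v_k}\,\omega_k$, where the $\omega_k$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This prior is supported on $\mathscr L$. Fix $j$ with $v_j>0$. It suffices to prove that every function $F$ of the data satisfies

$$\mathbb E(F-\omega_j)^2\ge\frac1{4\pi^2}. \tag{A.2}$$

*Step 1: reduction to finite dimensions.* Bounded continuous functions of finitely many data coordinates are dense in $L^2$ of the law of the data. We may therefore assume that $F$ is such a function and uses only the first $m$ measurements of each output. Restrict all vectors and matrices to these measurements.

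Given $\lambda>0$, choose $J\ge j$ with $\sum_{k>J}v_kR_k\preceq\lambda I$. Modify (2.2) by deleting the modes $k>J$ and adding independent $\mathcal N(0,\lambda I)$ noise. As $\lambda\to0$, the modified outputs converge in $L^2$ to the original ones, so the risk of $F$ converges. It is enough to prove (A.2) in each modified model.

Put

$$\tilde S=\Gamma+\lambda I+\sum_{k\le J}v_kR_k\succeq S(v),\qquad W=\tilde S^{-1/2}.$$

For $k\le J$, set $u_k=\sqrt{v_k}\,Wa_k$ and $u_k'=\sqrt{v_k}\,Wa_k'$. Then $P\prec I$ and $|u_k|^2+|u_k'|^2\le\tau_k(v)$. After multiplication by $W$, the stacked outputs are $\Xi\omega$ plus Gaussian noise with covariance $\Sigma=(I-P)\otimes I_N$.

*Step 2: the van Trees inequality [11], conditional on the design.* Let $s$ be the gradient in $\omega$ of the logarithm of the joint density of $\omega$ and the outputs. Integration by parts shows that $\mathbb E[(F-\omega_j)s\mid z]$ is the $j$th unit vector. Each prior coordinate has Fisher information $\pi^2$, so

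$$\mathbb E[ss^\top\mid z]=\pi^2I+\Xi^\top\Sigma^{-1}\Xi.$$

The Cauchy–Schwarz inequality and the Woodbury identity give

$$\mathbb E[(F-\omega_j)^2\mid z]\ge\frac{[(I+\Xi^\top\Sigma^{-1}\Xi)^{-1}]_{jj}}{\pi^2}=\frac{1-\xi_j^\top(I+T)^{-1}\xi_j}{\pi^2}, \tag{A.3}$$

where $T=\Xi\Xi^\top-P\otimes I_N$. The last expression no longer involves the inverse of the noise covariance.

*Step 3: control of $T$.* Split the indices into the blocks $k\le e^N$, for $l=0$, and $e^{2^{l-1}N}<k\le e^{2^lN}$, for $l\ge1$. On block $l$, (3.1) gives

$$\tau_k(v)\le\varepsilon_l:=\frac{4c_0}{4^lN}.$$

Apply Lemma B.2(a) to each nonempty block with $q_l=2^{l+2}N$. Since $\varepsilon_lq_l=16c_02^{-l}$, summing over $l$ yields $\mathbb E\|T\|\le C\sqrt{c_0}$. Also $\mathbb E|\xi_j|^2\le N\tau_j(v)\le c_0$.

For small universal $c_0$, Markov's inequality shows that $\|T\|\le1/2$ and $|\xi_j|^2\le1/4$ hold together with probability at least $1/2$. On this event, (A.3) is at least $1/(2\pi^2)$. This proves (A.2). ∎

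**Proof of Corollary 3.3.** Call $v$ admissible if $0\le v\le b$ and $\sup_j\tau_j(v)\le\varepsilon$. Let $v^\varepsilon$ be the coordinatewise supremum of the admissible sequences. For each admissible $v$, monotonicity gives $v_jI_j(v^\varepsilon)\le\varepsilon$. Taking the supremum shows that $v^\varepsilon$ is admissible.

Under (3.2), $v_j^\varepsilon<b_j$ implies $\tau_j(v^\varepsilon)=\varepsilon$. Otherwise we could increase $v_j^\varepsilon$ slightly, since $I_j$ is finite and no $I_k$ would increase.

Let $v^-$ and $v^+$ agree with $v^\varepsilon$ for $j\le e^{c_0N}$, and equal $0$ and $b_j$, respectively, for larger $j$. By (3.2),

$$S(v^\varepsilon)\preceq2S(v^-),\qquad S(v^+)\preceq2S(v^\varepsilon).$$

Hence $\tau_j(v^-)\le2\varepsilon$ for all $j$, and $\tau_j(v^+)\ge\varepsilon/2$ whenever $v_j^+<b_j$. Apply Theorem 3.2 to $v^-$ with $\varepsilon=c_0/(4N)$, and Theorem 3.1 to $v^+$ with $\varepsilon=2C_0/N$. ∎

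**Proof of Theorem 3.4.** Put $h=J^{-1/d}$, $p=d(2r_1+1)>d$, and

$$v_j=v_j^{[J]}:=\min\{b_j,J^{-2r_1-1}\}\asymp(j\vee J)^{-2r_1-1}.$$

Since $r_0>0$ and $2(r_1-r_0)>-1$, we have $\Phi(v)\asymp J^{-2r_0}$. We claim that, uniformly in $\mu$ and $J$,

$$I_j(v)\gtrsim J^{2r_1+1}\rho(J)\ \text{ for all }j,\qquad I_j(v)\lesssim J^{2r_1+1}\rho(J)\ \text{ for }j\le J. \tag{A.4}$$

*Step 1: a variational formula.* Because $j\asymp(1+|k_j|)^d$,

$$\|f\|_v^2:=\sum_j\frac{\|\Pi_jf\|^2}{v_j}\asymp J^{2r_1+1}\sum_{k\in\mathbb Z^d}(1+h|k|)^p|\hat f_k|^2. \tag{A.5}$$

Functions with finite norm are continuous. The matrix $S(v)$ is the Gram matrix of the functionals

$$(f,(g_i)_i)\mapsto\int_Q(f+g_i)\,d\mu_i$$

for the squared norm $\|f\|_v^2+\sum_i\|g_i\|^2_{L^2(\mu_i)}$. Integrals over dyadic cubes determine a function $\mu_i$-almost everywhere. Thus (2.1) gives

$$I_j(v)=\sum_{\varphi\in\{\varphi_j,\varphi_j'\}}\inf_f\Big\{\|f\|_v^2+\int(\varphi-f)^2d\mu\Big\}. \tag{A.6}$$

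*Step 2: the upper bound in (A.4).* Let $E$ be the union of the cubes $Q\in\mathcal Q_J$ with $\mu(Q)\ge J^{2r_1}$. Its volume is at most $\rho(J)$. Mollify the indicator of its $h$-neighborhood at scale $h$. This gives a smooth $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $E$. Its support has volume at most $5^d\rho(J)$, and its derivatives of order $i$ are $O(h^{-i})$.

Take $f=\chi\varphi$ in (A.6). For $j\le J$ we have $|k_j|\lesssim1/h$, so $f$ obeys the same derivative bounds. Using derivatives up to order $\lceil p/2\rceil$ in (A.5) gives $\|f\|_v^2\lesssim J^{2r_1+1}\rho(J)$. Moreover,

$$\int(\varphi-f)^2d\mu\le2\mu(\mathbb T^d\setminus E)\le2J^{2r_1+1}\rho(J).$$

*Step 3: the lower bound in (A.4).* Choose a measure $\mu'\le\mu$ with $\mu'(Q)=\min\{\mu(Q),J^{2r_1}\}$ for every $Q\in\mathcal Q_J$. On cubes where $\mu(Q)>J^{2r_1}$, this is done by rescaling a finite partial sum of the $\mu_i$. The total mass of $\mu'$ is $J^{2r_1+1}\rho(J)$.

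If $g$ has frequencies in $[0,1/h)^d$, the Sobolev inequality on each cube and Parseval's identity give

$$\sum_{Q\in\mathcal Q_J}\sup_Q|g|^2\lesssim h^{-d}\sum_{|\iota|\le d}h^{2|\iota|}\|\partial^\iota g\|^2\lesssim J\|g\|^2.$$

Write $f=\sum_{l\in\mathbb Z^d}e^{2\pi\mathrm i\,l\cdot t/h}g_l$, with each $g_l$ of this form. Since $\sum_l(1+|l|)^{-p}<\infty$, the triangle and Cauchy–Schwarz inequalities yield

$$\int f^2d\mu'\le J^{2r_1}\sum_Q\sup_Q|f|^2\lesssim J^{2r_1+1}\sum_l(1+|l|)^p\|g_l\|^2\asymp\|f\|_v^2.$$

Therefore $\int\varphi^2d\mu'\lesssim\|f\|_v^2+\int(\varphi-f)^2d\mu$ for every $f$. Insert this in (A.6) and use $\varphi_j^2+\varphi_j'^2\ge1$. This proves (A.4).

*Step 4: conclusion.* The set $\{j:v_j<b_j\}$ has $O(J)$ elements, and on it $\tau_j(v)\gtrsim\rho(J)$. The hypotheses of (a) imply $N\ge C$, because $\rho\le1$. For $C$ large and $c$ small, Theorem 3.1 applies and $e^{-c_0N}\le J^{-2r_0}$. This proves (a).

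For (b), fix $j$ and let $J'$ be the least dyadic number with $J'\ge j\vee J$. Then $v^{[J']}\le v$ and $v_j\asymp J'^{-2r_1-1}$. By (A.4),

$$\tau_j(v)\le v_jI_j(v^{[J']})\lesssim\rho(J').$$

Since $\log j\le\log J'$, condition (3.1) holds for small $c$, and Theorem 3.2 applies.

Finally, suppose that $\rho(J)\asymp J^{-\zeta}$. Then $\sup_J\rho(J)(\log J)^2<\infty$. For large $N$, apply (a) and (b) with $J$ comparable to a small and a large multiple of $N^{1/\zeta}$, respectively. ∎

**Proof of Corollary 3.5.** If $\mu$ is finite, then $\rho(J)=\mu(\mathbb T^d)J^{-2r_1-1}$ for large $J$. If $\mu$ is infinite, every partition contains a cube of infinite mass, so $\rho(J)\ge1/J$. Apply Theorem 3.4, taking $J$ comparable to a small multiple of $N$ in the second case. ∎

**Proof of Proposition 5.1.** Here $d\mu=\operatorname{dist}(t,K)^{-2\kappa}dt$. Summing (5.1) over dyadic shells shows that $\mu$ is finite if $2\kappa<D$, in which case Corollary 3.5 applies. If $2\kappa\ge D$, the same estimate shows that every ball centered on $K$ has infinite mass. In that case put

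$$h=J^{-1/d},\qquad s_*=J^{-(2r_1+1)/(2\kappa)},\qquad F=\big(s_*/\operatorname{dist}(\cdot,K)\big)^{2\kappa}.$$

Then

$$\rho(J)=\sum_{Q\in\mathcal Q_J}|Q|\min\Big\{1,\frac1{|Q|}\int_QF\Big\}.$$

By concavity, $\rho(J)\ge\int\min\{1,F\}\gtrsim s_*^D$. The $2h$-neighborhoods of the cubes of infinite mass cover the $h$-neighborhood of $K$, so also $\rho(J)\gtrsim h^D$.

For the reverse bound, let $s=h\vee s_*$. The cubes meeting the $s$-neighborhood of $K$ have total volume $O(s^D)$. The other cubes contribute at most $\int_{\operatorname{dist}(t,K)>s}F$. If $2\kappa>D$, this integral is $O(s_*^{2\kappa}s^{D-2\kappa})=O(s^D)$. If $2\kappa=D$, it is $O(J^{-2r_1-1}\log(e/h))=O(h^D)$. Consequently

$$\rho(J)\asymp(h\vee s_*)^D=J^{-\zeta},\qquad\zeta=D\min\Big\{\frac1d,\frac{2r_1+1}{2\kappa}\Big\},$$

and Theorem 3.4 gives the stated rates.

For exact observations, $\rho(J)$ is the volume of the cubes that contain a sensor. These cubes lie in the $h$-neighborhood of $K$, and their $2h$-neighborhoods cover it. Hence $\rho(J)\asymp J^{-D/d}$. ∎

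**Proof of Proposition 5.2.** Counting grid points in each cube gives

$$\rho(J)=\min\{1,\ m/J,\ m\gamma^{-2}J^{-2r_1-1}\},$$

with $0^{-2}=\infty$. Put $J_*=\min\{Nm,(Nm/\gamma^2)^{1/(2r_1+1)}\}\ge1$. The claimed rate is comparable to $J_*^{-2r_0}$. If the constant in the hypothesis is large, then $N$ is large and $\log J_*\le\min\{c,1\}N$, with $c$ from Theorem 3.4.

For $J\le J_*$ we have $N\rho(J)\ge\min\{N,J_*/J\}$. Theorem 3.4(a), with $J$ comparable to a small multiple of $J_*$, gives the upper bound. If $J_*$ is too small for this choice, use $\mathcal B_N\le\Phi(b)$.

For $J'=\lambda J_*$ with $\lambda\ge1$, we have $N\rho(J')\le1/\lambda$. Thus

$$\big(N+(\log J')^2/N\big)\rho(J')\le\frac{1+(1+\log\lambda)^2}{\lambda}.$$

The right side is small for all large $\lambda$, so Theorem 3.4(b) gives the lower bound. ∎

**Proof of Proposition 5.3.** Here $\Phi(v)\asymp\sum_jv_j$. By (2.1), formula (A.6) is replaced by

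$$I_j(v)=\sum_{\varphi\in\{\varphi_j,\varphi_j'\}}\inf\big\{\|f\|_v^2+\|\partial_tg\|^2:\ f+g=\varphi,\ g(0)=0\big\}, \tag{A.7}$$

where $\Pi_kf=0$ whenever $v_k=0$.

*Lower bound.* Let $J=\lceil AN\rceil$ and $v_j=\lambda1_{j\le J}$, where $\lambda=cJ^{-2(r\vee1)-1}$ and $c\le1$ is chosen so that $v\le b$. Put $\psi=\sum_{k\le J}\varphi_k$, so that $\psi(0)\ge J$. In (A.7), take $f=\varphi(0)\psi/\psi(0)$. Then $\|f\|_v^2\le2/(\lambda J)$ and, for $j\le J$, $\|\partial_tg\|^2\lesssim J^2$. It follows that

$$\tau_j(v)\lesssim J^{-1}+\lambda J^2\lesssim J^{-1}.$$

For a large constant $A$ and all large $N$, Theorem 3.2 gives $\mathcal M_N\gtrsim J\lambda\asymp N^{-2(r\vee1)}$.

*Upper bound.* The value $y_n(0)$ is noiseless, and discarding data cannot reduce the Bayes risk. Corollary 3.5(b) therefore gives $\mathcal B_N\lesssim N^{-2r}$, which settles $r\ge1$.

For $r<1$, fix $A\ge1$, put $J=\lfloor N/A\rfloor$, and let $N$ be large. Set

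$$v_j=\min\Big\{b_j,\frac{A}{N(j\vee J)^2}\Big\}\quad(j\le N^{1/r}),\qquad v_j=b_j\quad(j>N^{1/r}).$$

Then $V:=\sum_jv_j\lesssim A/(NJ)$. Here and in the next two paragraphs the implicit constants do not depend on $A$. Consider $j$ with $v_j<b_j$.

If $j\le J$, the measurement at zero alone gives $I_j(v)\ge1/(2V)$. Hence $\tau_j(v)\gtrsim1/J\ge A/N$.

If $j>J$, pair $f+g=\varphi_j$ with the cosine $\varphi_j$ and integrate by parts. The boundary terms vanish, so

$$1\le\sqrt{v_j}\,\|f\|_v+Cj^{-1}\|\partial_tg\|.$$

Since $v_j\le j^{-2}$, this gives $I_j(v)\gtrsim j^2$, and again $\tau_j(v)\gtrsim A/N$.

For a sufficiently large constant $A$, Theorem 3.1 yields $\mathcal B_N\lesssim N^{-2}$. ∎

## Appendix B. Supporting Lemmas

For a random matrix $X$, write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. In this appendix $C$ denotes a universal constant. If $Z$ is an $n\times p$ standard Gaussian matrix, then

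$$\|Z^\top Z-nI\|\le C\big(\sqrt{n(p+t)}+p+t\big)$$

with probability at least $1-2e^{-t}$ [20, Thm. 4.6.1 and (4.22)]. Integrating the tail gives

$$\|Z^\top Z-nI\|_q\le C\big(\sqrt{n(p+q)}+p+q\big). \tag{B.1}$$

The next lemma reduces two structured matrices to (B.1). The second of them is a masked sample covariance error, of the kind studied in [6].

**Lemma B.1.** *Let $M\in\mathbb N$. Suppose that $u_1,\dots,u_J\in\mathbb R^m$ satisfy $\sum_ju_ju_j^\top\preceq I$ and $|u_j|^2\le1/M$. For independent $z_j\sim\mathcal N(0,I_N)$, put*

$$T=\sum_ju_ju_j^\top\otimes(z_jz_j^\top-I),\qquad U=\big(\langle u_j,u_k\rangle(\langle z_j,z_k\rangle-N\delta_{jk})\big)_{j,k\le J}.$$

*For every even $q\ge2$,*

$$\|T\|_q\le\frac{C(JN)^{1/q}}M\big(\sqrt{M(N+q)}+N+q\big),$$

$$\|U\|_q\le\frac{C(JM)^{1/q}}M\big(\sqrt{N(M+q)}+M+q\big).$$

*Proof.* Put $\varepsilon=1/M$ and $B_j=u_ju_j^\top$. For a partition $\mathcal P$ of $\{1,\dots,q\}$, let $W_{\mathcal P}$ be the sum of $B_{j_1}\cdots B_{j_q}$ over all tuples that are constant on each block. Different blocks may carry the same index. We first show that

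$$|\operatorname{tr}W_{\mathcal P}|\le J\varepsilon^{q-|\mathcal P|}. \tag{B.2}$$

Read the product from right to left, and use an auxiliary tensor factor $\mathbb R^J$ to store the index of each block with at least two elements. At the successive positions, apply the following maps, each acting as the identity on the other auxiliary factors.

- At the first position met in such a block, apply $x\mapsto\sum_jB_jx\otimes e_j$. Its norm is $\|\sum_jB_j^2\|^{1/2}\le\sqrt\varepsilon$.
- At an intermediate position, apply $\sum_jB_j\otimes e_je_j^\top$, of norm at most $\varepsilon$.
- At the last position, apply the adjoint of the first map.
- At a singleton, apply $\sum_jB_j$, of norm at most one.

The composition is $W_{\mathcal P}$. A block of size $n$ contributes at most $\varepsilon^{n-1}$ to the product of the norms. Since $W_{\mathcal P}$ has rank at most $J$, (B.2) follows.

With indices taken cyclically,

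$$\operatorname{tr}T^q=\sum_{j_1,\dots,j_q}\operatorname{tr}(B_{j_1}\cdots B_{j_q})\sum_{n_1,\dots,n_q}\prod_i(z_{j_in_i}z_{j_in_{i+1}}-\delta_{n_in_{i+1}}),$$

$$\operatorname{tr}U^q=\sum_{j_1,\dots,j_q}\operatorname{tr}(B_{j_1}\cdots B_{j_q})\sum_{n_1,\dots,n_q}\prod_i(z_{j_in_i}z_{j_{i+1}n_i}-\delta_{j_ij_{i+1}}).$$

Each factor is a product of two Gaussians minus its mean. By Wick's formula, the expectation of the product is a sum over pairings with no pair inside a single factor. Each pairing imposes equalities among the $j_i$ and among the $n_i$. After summation over the $n_i$, either expected trace has the form $\sum_{\mathcal P}c_{\mathcal P}\operatorname{tr}W_{\mathcal P}$. The coefficients $c_{\mathcal P}$ are nonnegative and do not depend on $J$, $m$, or the $u_j$.

Now take the reference family with $m=1$, $J=M$, and $u_j=\sqrt\varepsilon$. For it, $\operatorname{tr}W_{\mathcal P}=\varepsilon^{q-|\mathcal P|}$. The two matrices become

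$$T_0=\varepsilon(Z^\top Z-MI_N),\qquad U_0=\varepsilon(ZZ^\top-NI_M),$$

where $Z$ is an $M\times N$ standard Gaussian matrix. By (B.2),

$$\mathbb E\|T\|^q\le\mathbb E\operatorname{tr}T^q\le J\,\mathbb E\operatorname{tr}T_0^q\le JN\,\mathbb E\|T_0\|^q.$$

Likewise $\mathbb E\|U\|^q\le JM\,\mathbb E\|U_0\|^q$. Apply (B.1). ∎

**Lemma B.2.** *In (A.1), suppose that there are $J$ indices, that $P\preceq I$, and that $|u_j|^2+|u_j'|^2\le\varepsilon\le1$. Let $q\ge2$ be even.*

*(a) If $q\ge2N+\log J$, then $\|\Xi\Xi^\top-P\otimes I_N\|_q\le C(\sqrt{\varepsilon q}+\varepsilon q)$.*

*(b) If $q\ge1/\varepsilon+\log J$, then $\|\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi\|_q\le C\varepsilon(\sqrt{Nq}+q)$.*

*Proof.* Take $M=\lfloor1/\varepsilon\rfloor$, so that $\varepsilon\le1/M\le2\varepsilon$.

For (a), put $\tilde u_j=(u_j,u_j')/\sqrt2\in\mathbb R^{2m}$ and $\tilde z_j=(z_j,z_j')\in\mathbb R^{2N}$. The $\tilde u_j$ satisfy the hypotheses of Lemma B.1. Identify $\tilde u_j\otimes\tilde z_j$ with a $2m\times2N$ matrix. Then $\xi_j=A(\tilde u_j\otimes\tilde z_j)$, where $A$ adds the two diagonal blocks and multiplies by $\sqrt2$. Thus $\|A\|\le2$, and the matrix in (a) equals $ATA^\top$, with $T$ formed from the $\tilde u_j$ and $\tilde z_j$. Use Lemma B.1 and $(2JN)^{1/q}\le e$.

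For (b), form $U$ from the $2J$ vectors $u_j,u_j'$ and their Gaussian vectors. The matrix in (b) is $A^\top UA$, where now $A:\mathbb R^J\to\mathbb R^{2J}$ duplicates each coordinate and has norm $\sqrt2$. Use Lemma B.1 and $(2JM)^{1/q}\le e$. ∎
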